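\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restated}[1]{\begin{trivlist}\item[\hskip\labelsep\bfseries Theorem~\ref{#1}.]\itshape}{\end{trivlist}}

\newcommand{\kPath}{\ensuremath{k\text{-}\mathit{Path}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\cir}{circ}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\newcommand{\ThmTree}{For every sufficiently large $k$ there is a $k$-vertex caterpillar $F_k$ of maximum degree three with the following property. For every $n\ge 2^{k/19}$, detecting $F_k$ as a subgraph of an $n$-node network, with error probability at most $1/3$, requires $\Omega(2^{k/38}/\log n)$ CONGEST rounds.}
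\newcommand{\ThmMain}{There are an absolute constant $C$ and a deterministic CONGEST algorithm that solves \kPath{} on connected undirected networks in $O(k+k^C/\log n)$ rounds. In addition, every node learns whether some $k$-path starts at it.}
\newcommand{\ThmSummary}{Let $k\ge2$, and let $J$ be a graph with boundary $X$ such that $|X|\le k$ and no path of $J-X$ has more than $k$ vertices. Then $J$ is equivalent to one of its induced subgraphs that contains $X$ and has $k^{O(1)}$ vertices.}
\newcommand{\ThmOpt}{A longest path of a connected undirected network can be found deterministically in $O(\OPT+\OPT^{\,C}/\log n)$ CONGEST rounds. Here $\OPT$ is its number of vertices, which need not be known in advance.}

\title{Parameterized Distributed Path Finding\\ in Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
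We study how the round complexity of finding a simple path on $k$ vertices depends on $k$, in the CONGEST model with its usual unbounded local computation. The known parameterized algorithms take a number of rounds that is exponential in $k$, and they handle all $k$-vertex trees alike.

For paths we remove the exponential dependence. We give a deterministic algorithm for connected undirected networks that runs in $O(k+k^{C}/\log n)$ rounds, where $C$ is a large absolute constant. When all nodes must learn the answer, this is optimal for $k\le\log^{1/C}n$. As a consequence, a longest path can be found exactly in a number of rounds polynomial in its length. The algorithm rests on a structural theorem: a graph without long paths that is attached to its surroundings through few vertices can be replaced by a subgraph of polynomial size, without shortening the longest path from any surrounding vertex.

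For trees we show that the exponential dependence is necessary. Detecting a certain $k$-vertex caterpillar of maximum degree three takes $\Omega(2^{k/38}/\log n)$ rounds on networks with $n\ge2^{k/19}$ nodes, even with randomization.
\end{abstract}

\section{Introduction}
A \emph{$k$-path} is a simple path on $k$ vertices. Finding one is a central problem of parameterized complexity, and it was among the first problems to receive a parameterized distributed algorithm. That algorithm needs a number of rounds exponential in $k$. We show that polynomially many rounds suffice, and that no such improvement is possible for general trees.

\subsection{Motivation}
Ben-Basat, Kawarabayashi and Schwartzman~\cite{BKS} proposed a systematic study of distributed optimization in terms of the solution size $k$. For Vertex Cover and Matching they obtained randomized CONGEST algorithms that run in $O(k+k^2\log k/\log n)$ rounds. From their parameterized algorithms they derived exact algorithms that are fast whenever the optimum is small. For both problems, simple rules single out polynomially many edges, which a leader then collects.

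Path detection, which they cite as earlier work, has stayed outside this picture. The algorithms of Korhonen and Rybicki~\cite{KR} and of Even et al.~\cite{EFF} are distributed versions of representative families~\cite{Monien} and color coding~\cite{AYZ}. The deterministic one~\cite{KR} takes $O(k2^k)$ rounds, and it detects any given $k$-vertex tree within the same bound. Simple reduction rules are not expected to help, since \kPath{} has no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$~\cite{BDFH}.

Computational hardness, however, does not by itself bound the number of rounds, because nodes compute for free. The distributed question is whether exponentially many bits have to cross some edge. The answer matters already for $k=\Theta(\log n)$, where it separates a polylogarithmic running time from a polynomial one. We answer it both for paths and for worst-case trees, and the two answers differ.

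\subsection{Our results}
Networks are connected and undirected throughout. Formal definitions are in Section~\ref{sec:prelim}, and Table~\ref{tbl} summarizes the bounds.

\subsubsection{Lower bounds}
Our first result shows that the $O(k2^k)$ bound for trees is tight up to the constant in the exponent. The hard trees are caterpillars, that is, paths with leaves attached.

\begin{restated}{thm:tree}\ThmTree\end{restated}

For paths, $\Omega(k)$ rounds are needed even in the LOCAL model if all nodes must learn the answer (Lemma~\ref{lem:local}). For $k=n$, the Hamiltonian path bound of Bachrach et al.~\cite{BCD} gives $\widetilde\Omega(k^2)$ CONGEST rounds. A polynomial dependence on $k$ is therefore the most one can hope for.

\subsubsection{Upper bounds}
Our main result attains such a dependence.

\begin{restated}{thm:main}\ThmMain\end{restated}

The constant $C$ given by our proof is large, and we do not optimize it. The nodes solve NP-hard problems locally, as they do in the exact Vertex Cover algorithm of~\cite{BKS}.

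The algorithm builds a depth-first search tree in $O(k)$ rounds and passes small subgraphs along it. The difficulty is to prove that suitable subgraphs exist. Call two graphs with a common boundary \emph{equivalent} if, whatever graph is glued to the boundary, the longest path from each vertex of the glued graph has the same length in both cases.

\begin{restated}{thm:summary}\ThmSummary\end{restated}

A path can enter and leave $J-X$ in exponentially many ways, and the standard methods keep a witness for each of them. We show that, with consistent tie-breaking, every vertex of $J-X$ that an optimal solution ever uses can be described by $O(\log k)$ bits. The proof has two parts.

First, we decompose $J-X$ recursively by removing longest cycles from its $3$-connected components. A step that divides the length of a longest cycle by $s$ can be described by $O(\log s)$ bits, so these costs telescope. Such a step leads to a family of parts, which may be arbitrarily large.

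Second, we identify the right member of the family. An exchange argument shows that a part visited many times by an optimal solution is among the best parts for connecting some pair of vertices. We then show that such pairs can be named at a total cost of $O(\log k)$ bits.

\paragraph{Applications to non-parameterized algorithms}
Searching over $k$, as in~\cite{BKS}, gives an exact algorithm whose running time adapts to the optimum.

\begin{restated}{thm:opt}\ThmOpt\end{restated}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Pattern} & \textbf{Earlier upper bound} & \textbf{New upper bound} & \textbf{Lower bound}\\
\hline\hline
$k$-path & $O(k2^k)$ \cite{KR} & $O(k+k^C/\log n)$ & $\Omega(k)$; \ $\widetilde\Omega(k^2)$ for $k=n$ \cite{BCD}\\
\hline
Hardest $k$-vertex tree & $O(k2^k)$ \cite{KR} & --- & $\Omega(2^{k/38}/\log n)$ for $n\ge2^{k/19}$\\
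\hline
\end{tabular}
\caption{CONGEST round complexities. The upper bounds are deterministic, and the lower bounds allow randomization.}
\label{tbl}
\end{table}

\subsection{Related work}
\paragraph{Distributed subgraph detection}
We know of no earlier bound for \kPath{} that is subexponential in $k$ and does not grow with $n$, and of no earlier superpolynomial lower bound in $k$ for trees. The algorithm of~\cite{KR} also runs in the weaker broadcast model, whereas ours sends different messages to different neighbors. Cycles of a prescribed length~\cite{DKO,KR} and induced paths (see~\cite{CE26} and its references) can require $n^{\Omega(1)}$ rounds already for constant $k$. Dynamic programming over a shallow elimination tree was used in CONGEST by Fomin et al.~\cite{FFMRT}. Our depth-first search combines the lexicographic path labels of Collin and Dolev~\cite{CD} with pipelining in the style of Lenzen and Peleg~\cite{LP}. Our lower bound follows the set disjointness reductions for cycle detection~\cite{DKO,KR}. It tests equality of two words by disjointness of two paths, an idea that also appears in a recent sequential reduction to directed \kPath{}~\cite{W1}.

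\paragraph{Sequential preprocessing for long paths}
The results closest to Theorem~\ref{thm:summary} are due to Jansen~\cite{Jansen} and to Jansen, Pilipczuk and Wrochna~\cite{JPW}. They shrink one side of a separation to obtain Turing kernels on restricted classes, most generally on graphs that exclude a fixed topological minor once a small given set is deleted. We borrow their use of Tutte's decomposition~\cite{Tutte}, and their marking of witnesses in parts that a solution enters only constantly many times. Subexponential sequential algorithms for undirected paths were given recently in~\cite{AfterETH}. Our proof also draws on the crossing exchange of Hamiltonicity theory~\cite{ChE}, on extremal minimum separators~\cite{Marx}, and on the pairing arguments used for packing paths~\cite{BHJ}.

\section{Preliminaries}\label{sec:prelim}
The network is a connected undirected graph $G$ on $n$ nodes with distinct $O(\log n)$-bit identifiers. In each synchronous round, a node may send $\Theta(\log n)$ bits to each neighbor in the CONGEST model, and any number of bits in the LOCAL model. Local computation is free. The nodes know the bandwidth and the parameter $k\ge2$.

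\begin{definition}
An algorithm solves \kPath{} if every node learns whether $G$ has a $k$-path and, if it does, the edges of one or more vertex-disjoint $k$-paths are marked. An algorithm \emph{detects} a graph $F$ if some node answers yes exactly when $G$ has a subgraph isomorphic to $F$.
\end{definition}

We allow several marked paths because distant nodes cannot coordinate on a single one.

The \emph{length} of a path or cycle is its number of edges. We write $\cir(T)$ for the length of a longest cycle of $T$, and $\lambda_G(v)$ for the largest number of vertices on a path that starts at $v$. If $G$ has a $2k$-path, then $\lambda_G(v)\ge k$ for every $v$: walk to that path and follow its longer part.

We identify a subgraph with its vertex set when convenient. A vertex set $U$ is \emph{connected} if it induces a connected graph, and $N(U)$ is the set of its neighbors outside $U$. A path \emph{crosses} $U$ if it meets $U$ and both its endpoints lie outside $U$. An $A$--$B$ path meets $A$ only in its first vertex and $B$ only in its last; it may consist of one vertex. A set \emph{separates} $A$ from $B$ if it meets every $A$--$B$ path. Disjoint always means vertex-disjoint.

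\begin{definition}
Let $J$ be a graph with a distinguished vertex set $X$, its \emph{boundary}. A \emph{context} is a graph $F$ with $X\subseteq V(F)$. The graph $J\oplus F$ is the union of $J$ and $F$, where $V(J)\setminus X$ is kept disjoint from $V(F)$. Graphs $J$ and $J'$ with boundary $X$ are \emph{equivalent} if $\lambda_{J\oplus F}(v)=\lambda_{J'\oplus F}(v)$ for every context $F$ and every $v\in V(F)$.
\end{definition}

If $J$ and $J'$ are equivalent, then so are $J\oplus F$ and $J'\oplus F$, with any subset of $V(F)$ as their boundary. We use the following known results.

\begin{theorem}[{\cite[Theorem 4.1]{BKS}}]\label{thm:diam}
Given $h$, the nodes can deterministically agree on one of the answers SMALL and LARGE in $O(h)$ CONGEST rounds. SMALL implies that the diameter is at most $2h$, and LARGE implies that it exceeds $h$.
\end{theorem}

\begin{theorem}[Menger; see {\cite[Section 3.3]{Diestel}}]\label{thm:menger}
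The largest number of disjoint $A$--$B$ paths equals the smallest size of a set separating $A$ from $B$. If a family of disjoint $A$--$B$ paths is not of largest size, then some larger family uses all of its endpoints in $B$.
\end{theorem}

In particular, in a $2$-connected graph any two edges lie on a common cycle. If such a graph has a cycle of length $\ell$, then any two vertices are joined by a path of length at least $\ell/2$: link them disjointly to the cycle and take the longer arc.

\begin{theorem}[Bondy and Locke~\cite{BL}]\label{thm:BL}
In a $3$-connected graph $T$, every path has length at most $\frac52\cir(T)$.
\end{theorem}

\section{Lower Bounds}

\subsection{Paths}
\begin{lemma}\label{lem:local}
For $n\ge k\ge4$, solving \kPath{} with error probability at most $1/3$ requires $\Omega(k)$ LOCAL rounds.
\end{lemma}
\begin{proof}
Take a path $v_1,\dots,v_{k-2}$ and attach the other $n-k+2$ nodes to $v_{k-2}$ as leaves. This tree has no $k$-path. Reattaching one of these leaves to another one creates a $k$-path. The node $v_1$ needs $\Omega(k)$ rounds to tell the two trees apart.
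\end{proof}

\subsection{Trees}
\begin{theorem}\label{thm:tree}\ThmTree\end{theorem}
\begin{proof}
Let $r=\lfloor(k-97)/38\rfloor$ and $N=2^r$. Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq\{0,1\}^r\times\{0,1\}^r$. Deciding whether they intersect, with error at most $1/3$, takes $\Omega(N^2)$ bits of communication~\cite{KS}.

\step{A colored graph.} For a nonempty binary word $x$, let $\bar x$ be $x$ with its last bit flipped. We build an edge-colored graph $\Gamma$. Each side $Z\in\{L,R\}$ has two roots $\rho_Z,\rho'_Z$ and a vertex $Z_x$ for each word $x$ of length $1,\dots,r$. We place two complete binary trees of depth $r$ on these vertices. The first has root $\rho_Z$, represents the word $x$ by $Z_x$, and has edges of color $1$. The second has root $\rho'_Z$, represents $x$ by $Z_{\bar x}$, and has edges of color $2$.

Consider the root-to-leaf path for $x$ in the first tree and the one for $x'$ in the second. They share their vertex of depth $i$ exactly when $i$ is the first position in which $x$ and $x'$ differ. Hence they are disjoint if and only if $x=x'$.

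For words $x,y$ of length $r$, we add
\begin{itemize}
\item an edge $L_xR_y$ of color $3$, if $(x,y)\in\mathcal A$;
\item on each side $Z$, a new vertex $Z^*_x$ and an edge $Z_{\bar x}Z^*_x$ of color $4$;
\item an edge $L^*_xR^*_y$ of color $5$, if $(x,y)\in\mathcal B$.
\end{itemize}
Finally, we add vertices $s,t$ and edges $s\rho_L$, $\rho_R\rho'_R$ and $\rho'_Lt$ of colors $6$, $7$ and $8$. Consider a simple path with the color sequence
\begin{equation}\label{eq:word}
6\ \ 1^r\ \ 3\ \ 1^r\ \ 7\ \ 2^r\ \ 4\ \ 5\ \ 4\ \ 2^r\ \ 8 .
\end{equation}
Each of its four runs in the trees begins or ends at a root, so it is a root-to-leaf path. The runs of color $1$ spell a pair $(x,y)\in\mathcal A$, and those of color $2$ spell a pair $(x',y')\in\mathcal B$. As the path is simple, $x=x'$ and $y=y'$. Conversely, a common pair gives such a path.

\step{Removing the colors.} To obtain $G$, replace each edge of color $j$ by a path of length $7+j$, and attach two leaves to every vertex of $\Gamma$. For each pair missing from $\mathcal A$ or $\mathcal B$, insert the corresponding path without its last edge. The vertex set is then independent of the inputs.

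To obtain $F_k$, subdivide an abstract path colored by~\eqref{eq:word} in the same way, and attach leaves until each of its $4r+8$ original vertices has degree three. This caterpillar has $38r+97$ vertices. To reach $k$ vertices, lengthen one leaf of its first vertex into a path, and do the same at $s$ in $G$. For large $k$, the graph $G$ now has $20N^2+O(N)\le2^{k/19}$ vertices. Add leaves at $s$ until it has $n$.

A copy of $F_k$ must map vertices of degree three to vertices of $\Gamma$. A path of length at most $15$ between two vertices of $\Gamma$ consists of a single subdivided edge, and its length determines the color. So $G$ contains $F_k$ exactly when $\Gamma$ has a simple path colored by~\eqref{eq:word}, that is, when $\mathcal A\cap\mathcal B\neq\emptyset$.

Bob simulates the starred vertices, their leaves and the paths for color $5$, and Alice simulates the rest. Only $2N$ edges join the two parts, so a round costs $O(N\log n)$ bits. Thus $\Omega(N/\log n)=\Omega(2^{k/38}/\log n)$ rounds are needed.
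\end{proof}

\section{Upper Bound Warmup -- Parameterized Depth-First Search}
Fix a root $\rho$, and consider the depth-first search tree in which neighbors are explored in increasing order of identifiers. Let $\pi(v)$ be the tree path from $\rho$ to $v$, written as a word of identifiers, and let $d(v)$ be its number of vertices. Every edge of $G$ joins a node to one of its ancestors.

\begin{theorem}\label{thm:dfs}
Given $\rho$ and $h$, there is a deterministic $O(h)$-round CONGEST algorithm after which every node holds the word of some simple path of $G$, and every node $v$ with $d(v)\le h$ holds $\pi(v)$.
\end{theorem}
\begin{proof}
Order words lexicographically after padding them with $\infty$, so that extending a word makes it smaller. A word is \emph{valid} for $v$ if it is a nonempty prefix of a simple path from $\rho$ to $v$.

The smallest valid word for $v$ is $\pi(v)$. Indeed, suppose that a simple path to $v$ follows $\pi(v)$ up to $x$ and then moves to $y$, while $\pi(v)$ moves to $z\neq y$. Then $y$ lies in the component of $G-\pi(x)$ that contains $v$, which is the subtree of $z$. The search entered that subtree through the smallest neighbor of $x$ in it, so $z<y$.

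Each node $v$ keeps two valid words: its best word $\alpha(v)$, and an announced word $\beta(v)\ge\alpha(v)$ known to its neighbors. Initially both are $(\rho)$. The \emph{offer} of a neighbor $u$ to $v$ is
\begin{itemize}
\item the prefix of $\beta(u)$ that ends at $v$, if $\beta(u)$ contains $v$;
\item otherwise $\beta(u)$ followed by $v$, if $\beta(u)$ ends at $u$;
\item and $\beta(u)$ itself in the remaining case.
\end{itemize}
Every offer is valid for $v$. In each round, $v$ replaces $\alpha(v)$ by the minimum of $\alpha(v)$ and the offers. If now $\alpha(v)<\beta(v)$, it sends the first position $i$ in which they differ, together with the $i$th entry of $\alpha(v)$. The word $\beta(v)$ becomes the prefix of $\alpha(v)$ of length $i$.

For $i\le d(v)$, call a word of $v$ \emph{$i$-correct} if it begins with the first $i$ entries of $\pi(v)$. A word lying between $\pi(v)$ and an $i$-correct word is $i$-correct. Hence, once $\beta(v)$ is $i$-correct, both words of $v$ stay so.

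We claim that $\beta(v)$ is $i$-correct after round $d(v)+i$. This is clear for $i=1$. For $i\ge2$, let $u$ be the parent of $v$. By induction, after round $d(v)+i-1$ the word $\beta(v)$ is $(i-1)$-correct and $\beta(u)$ is $\min\{i,d(u)\}$-correct. The offer of $u$ is then $i$-correct, so the next round makes first $\alpha(v)$ and then $\beta(v)$ $i$-correct. Thus $2h$ rounds suffice.
\end{proof}

\section{Parameterized Path Upper Bound}
Sections~\ref{sec:handles}--\ref{sec:atlas} decompose graphs that have no long path. Section~\ref{sec:mark} uses the decomposition to prove Theorem~\ref{thm:summary}, and Section~\ref{sec:alg} presents the algorithm. All hidden constants are absolute.

\subsection{Long cycles next to a longest cycle}\label{sec:handles}
Let $T$ be a $3$-connected graph, let $K$ be a longest cycle of $T$, let $c$ be its length, and let $s\ge1$ be an integer. An \emph{ear} is a path of length at least two whose endpoints are its only vertices on $K$. An \emph{$s$-handle} is a cycle $R$ of $T-K$ of length at least $c/s$, together with two disjoint $R$--$K$ paths. Our aim is to meet all $s$-handles with a number of vertices that depends only on $s$.

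\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] Every cycle of $T-K$ has length less than $c/2$.
\item[(b)] If a cycle $R$ of $T-K$ has length at least $c/s$, there are at most $4s$ disjoint $R$--$K$ paths.
\item[(c)] There are at most $50s^4$ disjoint ears of length at least $c/(2s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $R$ be a cycle of $T-K$, and take three disjoint $R$--$K$ paths. Complete each two of them to a cycle using, on both $R$ and $K$, the arc that contains the endpoint of the third. The three cycles have total length more than $2(c+|R|)$ and at most $3c$.

(b) Partition the vertices of $K$ into at most $2s$ arcs of length less than $c/(2s)$, and those of $R$ into two arcs of length less than $|R|/2$. Among more than $4s$ disjoint paths, two join the same pair of arcs. They merge $K$ and $R$ into a cycle of length more than $c-c/(2s)+|R|/2\ge c$, which is impossible.

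(c) Use the same arcs of $K$. An ear of length at least $c/(2s)$ has its endpoints in different arcs, as otherwise it would lengthen $K$. Suppose that $m$ such disjoint ears join the same two arcs. By the Erd\H{o}s--Szekeres theorem, at least $\sqrt m$ of them occur in the same order, or in opposite orders, on the two arcs. They form the rungs of a ladder, and one path runs through all the rungs. Theorem~\ref{thm:BL} gives $\sqrt m\cdot c/(2s)\le5c/2$, so $m\le25s^2$. There are at most $2s^2$ pairs of arcs.
\end{proof}

\begin{lemma}\label{lem:hubs}
Some set of $O(s^7)$ vertices meets every $s$-handle.
\end{lemma}
\begin{proof}
For $S\subseteq V(T)$, let $V_S$ be the set of vertices that are joined to $K$ by a path in $T-S$. Start with $S_0=\emptyset$. As long as $T-S_{i-1}$ contains an $s$-handle, choose one and let $R_i$ be its cycle. Let $S_i$ be a smallest set separating $S_{i-1}\cup R_i$ from $K$, with ties broken so that $|V_{S_i}|$ is smallest. By Lemma~\ref{lem:basic}(b) and Menger's theorem, $|S_i|\le|S_{i-1}|+4s$. It therefore suffices to show that if $t$ steps are made, then $t=O(s^6)$.

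If $S'$ separates $S$ from $K$, then $V_{S'}\subseteq V_S$. So the \emph{layers} $\Lambda_i=V_{S_{i-1}}\setminus V_{S_i}$ are disjoint, and $R_i\subseteq\Lambda_i$. A smallest set $S$ separating a given set from $K$ satisfies
\begin{equation}\label{eq:sep}
S=(K\cup N(V_S))\setminus V_S,
\end{equation}
because each of its vertices has a path to $K$ that avoids the others. In particular, $S_i\subseteq S_{i-1}\cup\Lambda_i$.

\step{Step 1: $S_i$ is the only set of size at most $|S_i|$ that separates $S_i$ from $K$.} This is trivial for $i=0$. For $i\ge1$, such a set $S'$ also separates $S_{i-1}\cup R_i$ from $K$, and $V_{S'}\subseteq V_{S_i}$. The choice of $S_i$ gives $|S'|=|S_i|$ and $V_{S'}=V_{S_i}$, so $S'=S_i$ by~\eqref{eq:sep}.

\step{Step 2: disjoint paths through the layers.} Pick $u_i\in R_i$. The set $S_{i-1}$ does not separate $u_i$ from $K$. By Step 1 and Menger's theorem, there are $|S_{i-1}|+1$ disjoint paths from $S_{i-1}\cup\{u_i\}$ to $K$. Cut each of them at its first vertex in $S_i$. Apart from their starting vertices in $S_{i-1}$, the resulting paths lie in $\Lambda_i$.

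Concatenate these paths for $i=1,\dots,t$, starting a new path at each vertex of $S_i$ that has not been reached. Finish with $|S_t|$ disjoint $S_t$--$K$ paths, which exist by Step 1. We obtain a family $\cQ$ of disjoint paths that covers every $S_i$. Each of them visits the sets $\Lambda_1,\dots,\Lambda_t,V_{S_t}$ in this order, possibly skipping some, and meets $K$ exactly in its last vertex. Let $Q_i\in\cQ$ be the path that starts at $u_i$. The paths $Q_1,\dots,Q_t$ are distinct.

\step{Step 3: attaching $R_i$ to a second path.} If $R_i$ meets a path of $\cQ$ other than $Q_i$, let $R_i^+=R_i$. Otherwise, let $e$ be the vertex of $Q_i$ in $S_i$, and let $Z$ consist of $e$ and the vertices of $\Lambda_i$ on other paths of $\cQ$. Then $K\cap\Lambda_i\subseteq S_i\cap\Lambda_i\subseteq Z$. The handle chosen in step $i$ contains two disjoint $R_i$--$Z$ paths within $\Lambda_i$, and $Q_i$ contains an $R_i$--$Z$ path within $\Lambda_i$ that ends at $e$. By Theorem~\ref{thm:menger}, there are two disjoint $R_i$--$Z$ paths within $\Lambda_i$, one of which ends at $e$. Replace the part of $Q_i$ in $\Lambda_i$ by that path, and let $R_i^+$ be the union of $R_i$ and the other one.

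In both cases $R_i^+\subseteq\Lambda_i$ meets $Q_i$ and some other path $Q'_i\in\cQ$. By Lemma~\ref{lem:basic}(b), it meets at most $4s$ paths of $\cQ$. Moreover, any vertex of $R_i^+\cap Q_i$ is joined to any vertex of $R_i^+\cap Q'_i$ by a path in $R_i^+$ of length at least $c/(2s)$, which uses the longer of two arcs of $R_i$.

\step{Step 4: many disjoint ears.} Independently color each path of $\cQ$ red with probability $1/(8s)$ and blue with probability $1/(8s)$, and leave it uncolored otherwise. Call $i$ \emph{good} if $Q_i$ is red, $Q'_i$ is blue, and no other colored path meets $R_i^+$. This has probability at least $(8s)^{-2}(1-\frac1{4s})^{4s}\ge1/(256s^2)$. Fix a coloring with at least $t/(256s^2)$ good indices.

Let $Q$ be a blue path, and let $i_1<\dots<i_m$ be the good indices $i$ with $Q'_i=Q$. For $i=i_m$, take the parts of $Q_i$ and $Q$ from their last vertices in $R_i^+$ onwards, and join them by a long path in $R_i^+$. This is an ear. Group the other indices into consecutive pairs $i<j$, leaving out at most one. For each pair we form an ear from
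\begin{itemize}
\item the parts of $Q_i$ and $Q_j$ from their last vertices in $R_i^+$ and $R_j^+$ onwards,
\item the part of $Q$ from its last vertex in $R_i^+$ to its first vertex in $R_j^+$, and
\item long paths in $R_i^+$ and $R_j^+$ that connect these parts.
\end{itemize}
The ears of one blue path use different layers of it, and for good $i$ the set $R_i^+$ meets no colored path other than $Q_i$ and $Q'_i$. So the ears, taken over all blue paths, are disjoint. There are at least $t/(512s^2)$ of them, each of length at least $c/(2s)$. Lemma~\ref{lem:basic}(c) gives $t=O(s^6)$.
\end{proof}

\subsection{Splitting along separators of size two}\label{sec:branches}
We need a rooted form of Tutte's decomposition, which we derive for completeness. Let $D$ be a connected graph. The \emph{torso} of $B\subseteq V(D)$ is the graph on $B$ in which two vertices are adjacent if $D$ joins them by a path with no interior vertex in $B$. Such a path \emph{realizes} the edge. A \emph{branch} is a set $U$ with $|N(U)|\le2$ such that $U$ and $V(D)\setminus U$ are both nonempty and connected.

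\begin{lemma}\label{lem:core}
Every branch $U$ has a nonempty subset $W_U$, its \emph{core}, such that each component of $U\setminus W_U$ is a branch and the following holds. If $|N(U)|=1$, then $|W_U|=1$. If $|N(U)|=2$, then the torso $T_U$ of $N(U)\cup W_U$ is a triangle or is $3$-connected.
\end{lemma}
\begin{proof}
If $N(U)=\{x\}$, let $W_U$ consist of one neighbor of $x$ in $U$.

Suppose that $N(U)=\{x,y\}$. Consider sets $B$ with $\{x,y\}\subsetneq B\subseteq U\cup\{x,y\}$ such that the torso of $B$ is $2$-connected and each component of $U\setminus B$ has at most two neighbors. The torso always contains the edge $xy$, since $D-U$ is connected. One such set is the block containing $xy$ in the graph $D[U\cup\{x,y\}]+xy$. Take a smallest such $B$, and let $W_U=B\cap U$.

If two vertices $p,q$ disconnect the torso, then some component $Z$ of what remains avoids $x$ and $y$. Removing $Z$ from $B$ changes the torso by deleting $Z$ and adding $pq$, which keeps it $2$-connected. The only new component of $U\setminus B$ has neighbors $p$ and $q$. This contradicts minimality, so the torso is a triangle or is $3$-connected.

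Finally, a component $U'$ of $U\setminus B$ can realize at most one torso edge, and the torso stays connected without that edge. So $D-U'$ is connected and $U'$ is a branch.
\end{proof}

When $|N(U)|=2$, distinct edges of $T_U$ have internally disjoint realizations, so $D$ contains a subdivision of $T_U$. An edge with an endpoint in $W_U$ is realized by a path whose interior lies in $U$. For a $3$-connected torso $T_U$, we put
\[
c^-_U=\min_{x\in N(U)}\cir(T_U-x).
\]

Fix a root $r\in V(D)$. The components of $D-r$ are branches. Splitting them recursively by Lemma~\ref{lem:core} gives the \emph{branch tree} of $D$. From now on, only members of this tree are called branches. Two branches are nested, or else disjoint and nonadjacent. Every child of $U$ has a neighbor in $W_U$, because $U$ is connected. A branch is \emph{$\ell$-rich} if its torso is $3$-connected and $c^-_U\ge\ell$.

\begin{lemma}\label{lem:branch}
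Suppose that all paths of $D$ have length at most $L$.
\begin{enumerate}
\item[(a)] A nested sequence of branches has at most $(L+2)^2$ members.
\item[(b)] A path of $D$ crosses at most $2L/\ell$ members of any family of disjoint $\ell$-rich branches.
\item[(c)] A nested sequence of $\ell$-rich branches has at most $4L/\ell+1$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that each member is a child of the previous one. Consider the members that have a single neighbor. These neighbors are distinct, and they lie on every path from $r$ to the last member. So there are at most $L+1$ such members.

For a member $U$ with two neighbors, let $g(U)$ be the greatest length of a path between them in $D-U$. If the next member $U'$ also has two neighbors, then $N(U)$ and $N(U')$ are distinct edges of $T_U$, so they lie on a common cycle. Delete the edge $N(U')$ from this cycle, realize $N(U)$ by a path of length $g(U)$, and realize the other edges. This shows $g(U')>g(U)$. Hence at most $L$ consecutive members have two neighbors.

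(b) Let $N(U)=\{x,y\}$. A path that crosses $U$ passes through it exactly once, between $x$ and $y$. The graph $T_U$ without the edge $xy$ is $2$-connected and has a cycle of length at least $\ell$. So this passage can be replaced by one of length at least $\ell/2$. Doing so in all crossed members gives a path, whose length is at most $L$.

(c) Let $U_1\supsetneq\dots\supsetneq U_m$ be the sequence. We grow a path from a neighbor of $U_1$. Suppose that $j<m$ and $N(U_j)=\{x,y\}$, and that the current path avoids $U_j$ and ends at $y$. Let $U'$ be the child of $U_j$ that contains $U_{j+1}$, and let $e\in W_{U_j}$ be a neighbor of $U'$.

The $2$-connected graph $T_{U_j}-x$ has a path from $y$ to $e$ of length at least $\max\{2,\ell/2\}$. Append a realization of it. Only its last edge can be realized through $U'$, and in that case we omit this edge. We have added at least $\ell/4$ edges, and the path avoids $U'$ and ends at a neighbor of $U'$. Continue within $U'$, if necessary, until it first reaches a neighbor of $U_{j+1}$. In the end, $(m-1)\ell/4\le L$.
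\end{proof}

\subsection{Decomposing a graph without long paths}\label{sec:atlas}
Let $H$ be a graph whose vertices are linearly ordered. A \emph{piece} is a nonempty connected set all of whose neighbors precede all of its vertices. Its \emph{top} is its first vertex. Each vertex $v$ is the top of exactly one piece, namely its component after all earlier vertices are deleted. Any two pieces are nested or disjoint. The \emph{children} of a piece are the components left when its top is deleted. If $H$ is disconnected, we also regard $V(H)$ as a piece, with no top and with the components of $H$ as its children.

\begin{definition}
A \emph{$w$-family} in a piece $U$ is a family of disjoint connected pieces contained in $U$, together with a set $Y\subseteq U$ of at most $w$ \emph{hubs}, such that
\begin{enumerate}
\item[(F1)] each member has at most three neighbors in $U\setminus Y$, and
\item[(F2)] each path of $H[U]$ crosses at most $w$ members.
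\end{enumerate}
An \emph{atlas} assigns a possibly empty $w$-family $\cF(U,w)$ to each piece $U$ and each integer $w\ge2$. A \emph{chain} is a sequence $V(H)=U_0,U_1,\dots,U_d$ with $U_i\in\cF(U_{i-1},w_i)$, and its \emph{cost} is $w_1\cdots w_d$. The atlas has cost at most $M$ if every piece is the last member of a chain of cost at most $M$.
\end{definition}

The number of members of a $w$-family is not restricted.

\begin{lemma}\label{lem:atlas}
There is a constant $b$ such that the following holds. Let $T$ be $3$-connected, let $A$ be a set of two of its vertices, and put $c=\cir(T)$ and $c^-=\min_{x\in A}\cir(T-x)$. Then $T-A$ has an order and an atlas of cost at most $(c^2c^-)^b$.
\end{lemma}
\begin{proof}
We use induction on $c$. Let $K$ be a longest cycle of $T$. The \emph{scales} are $s=2,4,\dots,s^*$, where $s^*$ is the least power of two that is at least $c$.

\step{Hubs.} Let $Y_1=A$. For each scale $s$, let $Y_s$ be a smallest superset of $Y_{s/2}$ that meets every $s$-handle. By Lemma~\ref{lem:hubs}, $|Y_s|=O(s^7)$. Put $K^*=K\cup Y_{s^*}$. For every scale $s$ and every vertex $z$,
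\begin{equation}\label{eq:robust}
\text{each } y\in K^*\setminus(Y_s\cup\{z\}) \text{ is joined to } K \text{ by a path in } T-Y_s-z .
\end{equation}
Indeed, if $y\notin K$, then $y\in Y_{s'}\setminus Y_{s'/2}$ for some $s'>s$. By minimality, $y$ lies on an $s'$-handle that avoids $Y_{s'}\setminus\{y\}\supseteq Y_s$. Deleting one other vertex from a handle does not separate $y$ from $K$.

The \emph{rank} of a vertex of $K^*$ is the least $s$ for which it lies in $Y_s$, or $\infty$ if there is none. For each component $D$ of $T-K^*$, choose a neighbor $a_D$ of $D$ of largest rank and a vertex $r_D\in D$ adjacent to it. Take the branch tree of $D$ with root $r_D$. We write $N_D$ for neighborhoods within $D$.

Let $U$ be a branch whose torso is $3$-connected, and put $c_U=\cir(T_U)$. The \emph{scale of $U$} is the least scale $s$ with $c/s\le c^-_U$. Since $D$ contains a subdivision of $T_U$ and avoids both $K$ and $A$, Lemma~\ref{lem:basic}(a) gives
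\begin{equation}\label{eq:drop}
c_U\le c/2,\qquad c_U\le c^-,\qquad s\,c^-_U\le2c .
\end{equation}

\step{The order.} The vertices of $K^*\setminus A$ come first. In each component $D$, the root comes first, and the core of each branch precedes the rest of that branch. If $T_U$ is $3$-connected, we order $W_U$ by the induction hypothesis applied to $T_U$ and $N_D(U)$. All components $D$ and all branches are then pieces of $T-A$.

\step{The main families.} Let $\cG(s,h)$ consist of the branches of scale $s$ that are properly contained in exactly $h$ branches of scale $s$. Its members are disjoint and $(c/s)$-rich. By Lemma~\ref{lem:branch}(c) with $L=5c/2$, it is empty for $h>10s$. We claim that for each member $U$,
\begin{equation}\label{eq:z}
\text{some vertex } z\notin U \text{ lies on every path from } U \text{ to } K^* \text{ in } T-Y_s .
\end{equation}
Let $D$ be the component that contains $U$. If $a_D\in Y_s$, then all neighbors of $D$ lie in $Y_s$, and there is no such path. So assume $a_D\notin Y_s$.

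Let $T'\subseteq D$ be a subdivision of $T_U$. It is $2$-connected, contains $W_U\cup N_D(U)$, and has a cycle $R$ of length at least $c/s$. As $T-Y_s$ has no $s$-handle, some vertex $z$ separates $R$ from $K$ in $T-Y_s$. Since $T'-z$ is connected, \eqref{eq:robust} shows that no path of $T-Y_s-z$ joins $T'$ to $K^*$. Now $D-U$ is connected, so some path of $T-Y_s$ runs from $a_D$ through $r_D$ to $N_D(U)$ and avoids $U$. This path must contain $z$, and hence $z\notin U$. As $U$ is connected and meets $T'$, claim~\eqref{eq:z} follows.

By~\eqref{eq:z}, all neighbors of $U$ lie in $Y_s\cup N_D(U)\cup\{z\}$. This is (F1) with hub set $Y_s\setminus A$.

For (F2), take a path of $T-A$ and delete its vertices in $Y_s$, which leaves at most $|Y_s|+1$ subpaths. By~\eqref{eq:z}, none of them meets a member of $\cG(s,h)$ between two vertices of $K^*$. So members are met only by at most $2(|Y_s|+1)$ paths that avoid $K^*$. Each of these meets at most $5s+2$ members, by Lemma~\ref{lem:branch}(b). Thus $\cG(s,h)$ is an $O(s^8)$-family in $V(T-A)$.

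\step{The other families.} We add the following families in $V(T-A)$, all with hub set $K^*\setminus A$:
\begin{itemize}
\item one family for each piece whose top lies in $K^*$, consisting of that piece alone;
\item the family of all components $D$;
\item for each $h$, the family of all branches at depth $h$ of their branch trees.
\end{itemize}
By Lemma~\ref{lem:branch}(a), there are $O(c^7)$ such families. Each is an $O(c^7)$-family, because paths of $T$ have $O(c)$ vertices. We assign them to the scale $s^*$.

For each scale $s$, we now have $O(s^8)$ families, each an $O(s^8)$-family. Fix $b$ so large that both quantities are at most $s^b/2$ for all $s\ge2$. We give the families of scale $s$ distinct integers $w\in(s^b/2,s^b]$, and use them as $\cF(V(T-A),w)$. These intervals are disjoint for different scales.

\step{Lifting the recursive atlases.} Let $U$ have a $3$-connected torso, and let $S$ be a piece of $T_U[W_U]=T_U-N_D(U)$. Let $\hat S$ consist of $S$ and all components of $U\setminus W_U$ that have a neighbor in $S$. This set is connected, and its neighbors in $U$ are exactly the neighbors of $S$ in $T_U[W_U]$. So $\hat S$ is the piece of $T-A$ with the same top as $S$. The map $S\mapsto\hat S$ sends $W_U$ to $U$, and it preserves containment, disjointness and (F1).

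It also preserves (F2). For a path $Q$ in a lifted piece, the vertices of $Q$ in $W_U$ form a path $Q'$ in the original piece. Suppose that $Q$ crosses $\hat S$. If $Q$ meets a component of $\hat S\setminus S$, then it crosses that component and uses both its neighbors, one of which is in $S$. So $Q'$ meets $S$. If an endpoint of $Q'$ were in $S$, the corresponding endpoint of $Q$ would be in $\hat S$. Hence $Q'$ crosses $S$. We may therefore use the lifted families, with the same hubs and parameters, at all pieces whose top lies in $W_U$. All remaining families are empty.

\step{The cost.} Suppose that the top of a piece lies in the core of a branch $U$ of scale $s$. We first step to $U$, and then follow a lifted chain. By~\eqref{eq:drop}, the cost is at most
\[
s^b\,(c_U^2\,c^-_U)^b\le\Bigl(2c\cdot\frac c2\cdot c^-\Bigr)^b=(c^2c^-)^b .
\]
Every other piece has its top in $K^*$, or is a component $D$, or is a branch with a one-vertex core. It is reached in one step of cost at most $(2c)^b\le(c^2c^-)^b$.
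\end{proof}

\begin{theorem}\label{thm:atlas}
Let $k\ge2$. If no path of $H$ has more than $k$ vertices, then $H$ has an order and an atlas of cost $k^{O(1)}$.
\end{theorem}
\begin{proof}
Suppose that $H$ is connected and has at least two vertices. Add a set $A$ of two vertices adjacent to each other and to all of $H$. The resulting graph is $3$-connected, and its cycles have length at most $2k+2$, so Lemma~\ref{lem:atlas} applies. A single vertex needs only the empty atlas. If $H$ is disconnected, treat each component separately, and let $\cF(V(H),2)$ be the family of components.
\end{proof}

\subsection{Few vertices lie on optimal solutions}\label{sec:mark}
We now prove the structural theorem.

\begin{theorem}\label{thm:summary}\ThmSummary\end{theorem}

Let $J$, $X$ and $k$ be as in the statement, and put $H=J-X$. Fix an order and an atlas of $H$ from Theorem~\ref{thm:atlas}. Give the $i$th vertex of $H$ the weight $1+2^{-i}$. Distinct vertex sets then have distinct weights, and a set with more vertices is heavier.

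It is convenient to work with cycles. A cycle $P$ of $J\oplus F$, for a context $F$, is \emph{optimal} if it has at least two vertices outside $H$, and no cycle of $J\oplus F$ with the same vertices outside $H$ has larger weight in $H$.

\begin{lemma}\label{lem:mark}
Taken over all contexts, only $k^{O(1)}$ vertices of $H$ lie on optimal cycles.
\end{lemma}

Fix an optimal cycle $P$ and orient it. The \emph{segments} of a piece $U$ are the maximal subpaths of $P$ within $U$. The \emph{tail} of a segment is the vertex that precedes it on $P$, and its \emph{head} is the vertex that follows it. These two distinct vertices are its \emph{ends}, and they lie outside $U$. Different segments of $U$ have different tails and different heads.

For vertices $p$ and $q$, let $\omega_U(p,q)$ be the largest weight of a path in $H[U]$ whose first vertex is adjacent to $p$ and whose last vertex is adjacent to $q$. It is $0$ if there is no such path. Disjoint pieces never have the same positive value.

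A piece is \emph{busy} if it has more than $126$ segments. It is \emph{persistent} if, for some context and some optimal cycle, it and all pieces containing it are busy. The main task is to count the persistent pieces.

\subsubsection{Exchanges}
Let $U_0,\dots,U_d$ be a chain of cost $w_1\cdots w_d\le k^{O(1)}$ whose members are all busy for $P$, and put $w_0=k$. Let $m_i$ be the number of segments of $U_i$, and let $E_i$ be the set of their ends. Thus $|E_i|\le2m_i$ and $m_0\le k$. In this subsection and the next, $Y_i$ denotes the hub set of $\cF(U_{i-1},w_i)$.

Put $Z_0=X$, and $Z_j=N(U_j)\cap U_{j-1}$ for $j\ge1$. We say that the vertices of $Z_j$ are \emph{born} at $j$. These sets are disjoint, and $|Z_j|\le w_j+3$ by (F1). Every neighbor of $U_i$ is born at some $j\le i$. If $p\in E_i$ is born at $j$, then $p\in E_h$ for all $j\le h\le i$.

For $j<i$, let $\cS(j,i)$ be the set of pieces that can be reached from $U_j$ by steps with the parameters $w_{j+1},\dots,w_i$. Its members are disjoint, and $U_i\in\cS(j,i)\subseteq\cS(0,i)$.

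A segment of a piece $U$ meets at most $w+2$ members of $\cF(U,w)$, by (F2). It contains at most $w+4$ segments of each member, because a member has at most $w+3$ neighbors in $U$. Since $(w+2)(w+4)\le w^5$,
\begin{equation}\label{eq:meets}
P \text{ meets at most } m_j\,(w_{j+1}\cdots w_i)^5 \text{ members of } \cS(j,i).
\end{equation}

For $i\ge1$, a pair of distinct vertices $p,q\in E_i$ is \emph{free at $i$} if at least two members $U$ of $\cS(0,i)$ are disjoint from $P$ and satisfy $\omega_U(p,q)>\omega_{U_i}(p,q)$.

\begin{lemma}\label{lem:exchange}
Let $i\ge1$.
\begin{enumerate}
\item[(a)] The two ends of a segment of $U_i$ do not form a free pair.
\item[(b)] For two segments of $U_i$, the pair of tails and the pair of heads are not both free.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, the segment could be replaced by a heavier path in an unused piece.

(b) Let the segments be $\sigma$ and $\sigma'$, with tails $p,p'$ and heads $q,q'$. The cycle reads
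\[
p,\ \sigma,\ q,\ \dots,\ p',\ \sigma',\ q',\ \dots,\ p .
\]
As $U_i$ is connected, $H[U_i]$ contains a $\sigma$--$\sigma'$ path. This path joins the initial parts of $\sigma$ and $\sigma'$ into one path, and it joins their final parts into another. These two paths cover both segments. Hence $\omega_{U_i}(p,p')+\omega_{U_i}(q,q')$ is at least the weight of $\sigma\cup\sigma'$.

If both pairs are free, we can connect $p$ to $p'$ and $q$ to $q'$ by heavier paths in two different unused pieces. Delete $\sigma$ and $\sigma'$, and insert these paths. The result is a single cycle, which traverses the arc from $q$ to $p'$ backwards. It is heavier than $P$ and has the same vertices outside $H$, a contradiction.
\end{proof}

By~\eqref{eq:meets}, a pair that is not free nearly identifies $U_i$. Naming a vertex born at $j$ costs about $\log w_j$ bits, so we can afford to name only constantly many vertices of each $Z_j$. The next lemma shows that this is enough.

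In each $Z_j$, call \emph{senior} three vertices that belong to the largest number of the sets $E_0,\dots,E_d$. Ties are broken arbitrarily, and all of $Z_j$ is senior if $|Z_j|\le3$. If $E_i$ contains a vertex of $Z_j$ that is not senior, then it also contains the three senior vertices of $Z_j$. Give every senior vertex the color $\ast$, and every other vertex of $Z_j$ the color $j$. A pair of distinct vertices of $E_i$ is \emph{useful at $i$} if they have the same color and the pair is not free at $i$.

\begin{lemma}\label{lem:pair}
Let $i\ge1$. If a set $R$ of at most $r$ vertices meets every pair that is useful at $i$, then $m_i\le14r^2$.
\end{lemma}
\begin{proof}
Discard the segments of $U_i$ that have an end in $R$. There are at most $2r$ of them, and together they have at most $3r$ ends. Let $g$ be the number of colors other than $\ast$ that occur in $E_i$.

Two vertices of $E_i\setminus R$ with the same color form a free pair. By Lemma~\ref{lem:exchange}, the ends of a remaining segment have different colors, and no two remaining segments have the same ordered pair of colors. So at most $g(g+1)$ segments remain. At most $2g$ of them have a senior end, and none has two.

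The set $E_i$ contains at least $3g$ senior vertices. Hence $3g\le3r+2g$, that is, $g\le3r$. It follows that $m_i\le2r+3r(3r+1)\le14r^2$.
\end{proof}

\subsubsection{Describing a persistent piece}
\begin{lemma}\label{lem:persistent}
There are $k^{O(1)}$ persistent pieces.
\end{lemma}
\begin{proof}
Take a persistent piece, an optimal cycle $P$ that witnesses this, and a chain $U_0,\dots,U_d$ of cost $k^{O(1)}$ that ends in the piece. All members of the chain are busy. We describe $U_d$ by $O(\log k)$ bits, in a form that can be decoded from $J$, $X$, the order and the atlas alone. A positive integer $x$ is written in a self-delimiting code with $O(\log(x+1))$ bits.

\step{Choosing the pairs.} Let $i\ge1$. We have $m_i>126=14\cdot3^2$, and $|Z_i\setminus Y_i|\le3$ by (F1). By Lemma~\ref{lem:pair}, some pair useful at $i$ avoids $Z_i\setminus Y_i$. Among these pairs, choose $\{p_i,q_i\}$ so that the later of the two births, $j(i)$, is as early as possible. Put $o(i)=\min\{j(i),i-1\}$. Each of $p_i$ and $q_i$ is either born no later than $o(i)$, or is born at $i=o(i)+1$ and lies in $Y_i$.

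By the choice of $j(i)$, the set $Z_{j(i)}\cup\dots\cup Z_i$ meets every pair useful at $i$. Lemma~\ref{lem:pair} and $w_h\ge2$ give
\[
m_i\le14\Bigl(\sum_{h=o(i)}^{i}(w_h+3)\Bigr)^2\le\Bigl(\prod_{h=o(i)}^{i}w_h\Bigr)^{10}.
\]
The \emph{stops} are the indices $d,o(d),o(o(d)),\dots,0$. Each index lies in at most two of the intervals $[o(i),i]$ with $i$ a positive stop. Therefore
\begin{equation}\label{eq:budget}
\prod_{\text{stops } i}m_i\le k\,(w_0w_1\cdots w_d)^{20}\le k^{O(1)} .
\end{equation}

A vertex is \emph{named} if it belongs to the pair of a positive stop. A named vertex of $Z_h$ that is not senior belongs to a pair with $j(i)=h$, and so $i=h$ or $o(i)=h$. At most two stops satisfy this. Hence $Z_h$ contains at most $3+4=7$ named vertices.

A named vertex is \emph{pending} at a stop $j$ if it is born no later than $j$ and belongs to the pair of a later stop. All vertices pending at $j$ lie in $E_j$, so there are at most $2m_j$ of them.

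\step{The description.} Positions within a vertex set refer to a fixed order of $V(J)$. We record the following.
\begin{enumerate}
\item The numbers $d,w_1,\dots,w_d$, and the set of stops.
\item For each $h$, the positions of the named vertices within $Z_h$.
\item For each positive stop $i$ and each of $p_i,q_i$: whether it is born at $i$; its position in $Y_i$ if so, and otherwise its position among the vertices pending at $o(i)$; and whether it belongs to the pair of a later stop.
\item For each positive stop $i$, the position of $U_i$ when the members $U$ of $\cS(o(i),i)$ are sorted by decreasing $\omega_U(p_i,q_i)$.
\end{enumerate}
The pair $p_i,q_i$ is not free, so at most one member that precedes $U_i$ is disjoint from $P$. By~\eqref{eq:meets}, the position in item 4 is at most $1+m_{o(i)}(w_{o(i)+1}\cdots w_i)^5$. By~\eqref{eq:budget}, the whole description has length
\[
O\Bigl(\sum_{h=0}^d\log w_h+\sum_{\text{stops } i}\log m_i\Bigr)=O(\log k).
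\]

\step{Decoding.} We process the stops in increasing order. At the stop $0$ we know $U_0=V(H)$, and item 2 gives the pending vertices. Suppose that we know the chain up to $o(i)$ and the vertices pending there.

If $i=o(i)+1$, the atlas supplies $Y_i$. Item 3 gives $p_i$ and $q_i$, and item 4 then gives $U_i$. For $o(i)<h<i$, the piece $U_h$ is the only member of $\cS(o(i),h)$ that contains $U_i$. We now know $Z_h$ for all $h\le i$, and item 2 gives the named vertices born in $(o(i),i]$. We add these to the pending vertices, and then remove those of $p_i,q_i$ that are not needed later. This yields the vertices pending at $i$. At the last stop we obtain $U_d$.
\end{proof}

\subsubsection{Completing the proof}
\begin{proof}[Proof of Lemma~\ref{lem:mark}]
The neighbors in $J$ of the last member of any chain lie in $Z_0\cup\dots\cup Z_d$. So every piece has at most $\kappa$ neighbors, for some $\kappa=k^{O(1)}$.

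Let $v\in V(H)$ lie on an optimal cycle $P$. If all pieces that contain $v$ are busy, then $v$ is the top of a persistent piece. By Lemma~\ref{lem:persistent}, this leaves $k^{O(1)}$ possibilities for $v$. Otherwise, let $U$ be the largest piece that contains $v$ and is not busy.

We claim that there are $k^{O(1)}$ possibilities for $U$. Either $U=V(H)$, or $U$ is a child of a persistent piece $U^+$. The children of $U^+$ together have at most $\kappa+1$ neighbors. Their segments have different tails, so $P$ meets at most $\kappa+1$ children. Let $p$ and $q$ be the ends of a segment of $U$. Every child $U'$ with $\omega_{U'}(p,q)>\omega_U(p,q)$ meets $P$, since otherwise this segment could be improved. Hence $U$ is determined by $U^+$, $p$, $q$ and a position that is at most $\kappa+1$.

Given $U$, there are $k^{O(1)}$ possibilities for the list of tails and heads of its at most $126$ segments. Any family of disjoint paths in $H[U]$ that connects the same pairs can replace the segments. So $V(P)\cap U$ is the unique heaviest vertex set of such a family, and it is determined by the list. It has at most $126k$ vertices, one of which is $v$.
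\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Add to $J$ a boundary vertex $u$ that is adjacent to all other vertices. Apply Lemma~\ref{lem:mark} to this graph, with $k+1$ in place of $k$, and let $M$ be the set of vertices of $H$ that lie on optimal cycles. We show that $J[X\cup M]$ is equivalent to $J$.

Let $F$ be a context for $J$, and let $v\in V(F)$. Extend $F$ by $u$, adjacent to all of $V(F)$, and by a vertex $u'$ adjacent only to $u$ and $v$. The cycles through $u'$ correspond to the paths of $J\oplus F$ that start at $v$. Take a longest such cycle, and replace it by the heaviest cycle with the same vertices outside $H$. The new cycle is optimal, is at least as long, and still passes through $u'$. Its vertices in $H$ lie in $M$. So $J[X\cup M]\oplus F$ contains a path from $v$ that is as long as any in $J\oplus F$. The reverse inequality holds because $J[X\cup M]$ is a subgraph of $J$.
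\end{proof}

\subsection{A CONGEST algorithm for \kPath}\label{sec:alg}
\begin{lemma}\label{lem:alg}
There are a constant $C$ and a deterministic $O(k+k^C/\log n)$-round algorithm after which all nodes agree on one of the following true statements.
\begin{enumerate}
\item[(i)] $G$ has a $2k$-path. In this case, one or more disjoint $k$-paths are marked.
\item[(ii)] The diameter is at most $4k$, and every node $v$ knows $\lambda_G(v)$. In this case, an elected node $v$ can have a path from $v$ marked within the same time bound, with any chosen number of vertices up to $\lambda_G(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Large diameter.} Apply Theorem~\ref{thm:diam} with $h=2k$. If the answer is LARGE, then $G$ has a $2k$-path, and every node has some node at distance $k-1$. Each node whose identifier is the smallest within distance $2k$ grows a breadth-first search tree of depth $k-1$ and marks a path to a deepest leaf. These trees are disjoint, and there is at least one. This gives (i) in $O(k)$ rounds. From now on the diameter is at most $4k$, so leader election and flooding take $O(k)$ rounds.

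\step{The tree.} Elect a root and apply Theorem~\ref{thm:dfs} with $h=2k$. If some node holds a word with at least $2k$ entries, then one such node broadcasts the first $k$ entries, pipelined over a breadth-first search tree. This gives (i) in $O(k)$ rounds. Otherwise, no node has $d(v)=2k$. So every node has $d(v)<2k$ and knows $\pi(v)$. In particular, it knows its parent and the depths of its adjacent ancestors.

\step{Summaries.} For a node $v$ with parent $u$, we define two graphs with boundary $\pi(u)$. The graph $G^\downarrow_v$ consists of $\pi(u)$, the subtree of $v$, and all edges with an endpoint in that subtree. The graph $G^\uparrow_v$ is $G$ without the subtree of $v$. Every edge joins a node to an ancestor, so $G=G^\downarrow_v\oplus G^\uparrow_v$. A \emph{summary} of either graph is an equivalent subgraph with $k^{O(1)}$ vertices. It is sent as an adjacency matrix in which the boundary vertices are listed first, by depth. No identifiers are sent, so this takes $k^{O(1)}$ bits.

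In an upward pass, $v$ glues together the summaries received from its children and its own edges to its ancestors. The result is equivalent to $G^\downarrow_v$. The node shrinks it by Theorem~\ref{thm:summary}, with $2k$ in place of $k$, and sends the summary to its parent.

In a downward pass, $u$ treats each child $v$ separately. It glues together the summary from its own parent, if it has one, the summaries from its other children, and its own edges to its ancestors. The result is equivalent to $G^\uparrow_v$. It shrinks this graph and sends the summary to $v$.

Finally, each node $v$ glues together all the summaries it received and its own edges to its ancestors. The result is equivalent to $G$ with boundary $\pi(v)$, so $v$ can compute $\lambda_G(v)$.

Theorem~\ref{thm:summary} requires that there be no long path. So each node first searches every graph it forms for a $2k$-path. If it finds one, it raises a flag and stops sending summaries, and nodes that miss a message stop as well. Every graph formed is a copy of a subgraph of $G$, so a flag certifies a $2k$-path in $G$. After the time allotted to both passes, the flags are flooded. The outcome is (i) if there is a flag, and (ii) otherwise.

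Each pass has fewer than $2k$ levels, and a level takes $O(1+k^{O(1)}/\log n)$ rounds.

\step{Marking a path.} In both cases, one elected node knows the desired path, with fewer than $2k$ vertices, in a graph it has formed. To each tree neighbor it sends the path positions of the non-boundary vertices that came from that neighbor's summary. To its parent it also sends the positions of its ancestors. Each recipient translates these vertices back into the graph that it shrank, and proceeds in the same way. The messages have $O(k\log k)$ bits and move away from the elected node for fewer than $4k$ steps. At the end every node of the path knows its position, and neighbors compare positions to mark the edges.
\end{proof}

\begin{theorem}\label{thm:main}\ThmMain\end{theorem}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:alg}. In case (i), we have $\lambda_G(v)\ge k$ for every $v$, so all nodes answer yes. In case (ii), each node knows $\lambda_G(v)$. In $O(k)$ rounds the nodes learn whether some node has $\lambda_G(v)\ge k$. If so, they elect one, and it has a $k$-path marked.
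\end{proof}

For $k\le\log^{1/C}n$ the running time is $O(k)$, which matches Lemma~\ref{lem:local}.

\section{A Fast Algorithm for the Non-Parameterized Problem}
We conclude with the case in which no parameter is given.

\begin{theorem}\label{thm:opt}\ThmOpt\end{theorem}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:alg} for $k=2,4,8,\dots$ until the outcome is (ii), and discard the marks of the earlier runs. Outcome (i) is impossible once $2k>\OPT$, so the last value of $k$ is $O(\OPT)$. The nodes then elect a node $v$ with the largest $\lambda_G(v)$, which has a path on $\lambda_G(v)=\OPT$ vertices marked. Summing the geometrically growing running times gives the stated bound.
\end{proof}

\end{document}
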